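\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\TV}{d_{TV}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Flip}{\operatorname{Flip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rv}[1]{\overline{#1}}

\title{Any Noise Acts as Dropout\\ in Composing Wide Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

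\begin{document}
\maketitle

\begin{abstract}
We study layered threshold networks in which every hidden neuron sends its output through its own, arbitrary, noisy channel. Let $\rho$ bound the sum of the contraction coefficients of the channels in each layer. We show that the noise can be replaced by a random mask, drawn independently of the input, that deletes all but $\widetilde O(\rho)$ neurons of every layer and almost preserves the output distribution on every input. The weights are unrestricted, and the depth, the original width and the accuracy enter only through logarithms. The bound is optimal up to logarithmic factors. It is a property of composition: a noisy layer on its own cannot be simulated with so few neurons. For additive Gaussian noise of scale $\sigma$ and any activation with values in $[0,1]$, the simulation is exact and keeps at most $28p/\sigma^2+1$ out of $p$ neurons per layer in expectation, at any depth. It follows that capacity bounds and circuit lower bounds for narrow noise-free networks carry over to wide noisy ones, for every type of noise.
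\end{abstract}

\section{Introduction}

Consider a neural network in which the output of each hidden neuron is corrupted by independent noise before the next layer reads it. Which functions can such a network compute, and how does the answer depend on the noise? \citet{FA22} showed that Gaussian noise between the layers makes capacity behave well under composition. They cover each noisy layer in total variation (TV) distance and combine the covers by the data processing inequality. The resulting bound is free of weight norms and nearly linear in the number of weights. They ask how this approach relates to dropout and to information-theoretic methods.

For dropout, our question has an evident answer. If each of the $p$ neurons of a layer survives with probability $\kappa$, then the network is an ensemble of noise-free networks of width about $\kappa p$. Whatever is known about narrow networks can then be applied to it.

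Other kinds of noise do not look like this. Take the model of \citet{vN56}, in which each neuron's bit is flipped with probability $(1-\delta)/2$. Equivalently, the bit survives with probability $\delta$ and is otherwise replaced by a coin toss, so the network is an ensemble of networks of width about $\delta p$. But the layer transmits only about $\delta^2p$ bits. If we let $p$ grow with $\delta^2p$ fixed, the information stays bounded while the number of surviving neurons diverges. Moreover, no better simulation of the layer exists (Proposition~\ref{prop:alone}). This leaves room for a wide network of very unreliable neurons to compute functions that no network of width close to $\delta^2p$ can compute.

We prove that it cannot, whatever the noise. Let $\rho$ be the largest sum, over a layer, of the contraction coefficients of the channels; for bit flips, $\rho=\delta^2p$. Our main result is the following.

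\begin{quote}
\emph{A noisy threshold network of width $p$ and depth $L$, with arbitrary weights and arbitrary channels, agrees up to TV distance $\epsilon$ on every input with a random noise-free subnetwork of width $(1+\rho)\cdot\mathrm{polylog}(pL/\epsilon)$.}
\end{quote}

The key observation is that we never need to simulate a whole layer. We only need to simulate what the \emph{surviving} neurons of the next layer see. If there are $n$ of them, we show that roughly $\rho+\sqrt{\rho n}$ neurons suffice. The map $n\mapsto\rho+\sqrt{\rho n}$ has a fixed point of order $\rho$, so the width does not grow as we move from the output to the input. To obtain this rate, we let the noise of the deleted neurons accumulate and use it to absorb the sampling error of the surviving ones.

\paragraph{Contributions and Organization.}
\begin{itemize}
\item Section~\ref{sec:notation} defines noisy networks and their effective width.
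\item Section~\ref{sec:masks} defines masks and shows how they compose (Lemma~\ref{lem:compose}).
\item Section~\ref{sec:tools} contains the main technical results: exact sparse simulations of linear measurements of noisy bits (Lemma~\ref{lem:flip}) and of Gaussian-perturbed signals (Lemma~\ref{lem:gauss}).
\item Section~\ref{sec:single} treats one layer with arbitrary channels and weights (Theorem~\ref{thm:single}).
\item Section~\ref{sec:deep} states the results for deep networks (Theorems~\ref{thm:main} and~\ref{thm:gauss}), extends them to sigmoid networks, and gives a nearly matching lower bound.
\item Section~\ref{sec:cons} derives a redundancy lower bound that applies to every function, and a capacity bound that applies to every noise.
\end{itemize}

\section{Related work}

The closest work is that of \citet{FA22,FA23}, who bound TV covering numbers of noisy feedforward and recurrent sigmoid networks. We keep their metric and their use of data processing. The difference is that we approximate a network by a \emph{mixture} of small networks and not by one element of a cover. Their bounds count all the weights and are strongest when the noise is tiny. Ours take over when individual neurons are unreliable.

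Reliable computation from noisy gates goes back to \citet{vN56}, whose constructions replicate each gate. Lower bounds on size and depth are known for gates of bounded fan-in, in terms of the sensitivity of the function or its number of relevant inputs \citep{PST91,ES99}. Strong data processing inequalities have been applied to noisy neural networks to bound the number of neurons \citep{ZZMW21} and the generalization error \citep{HG24}. \citet{PW17} show that a channel with contraction coefficient $\eta$ conveys no more information than an erasure channel with survival probability $\eta$. That result compares mutual informations and does not simulate one channel by the other. Theorem~\ref{thm:main} provides a simulation, at nearly the same rate, inside a network. In query complexity, \citet{BB20} simulate many weak observations of the \emph{same} bit by fewer strong ones. In our setting each bit is observed once.

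Dropout was introduced by \citet{Sri14}, and its effect on capacity is studied by \citet{GZ16} and \citet{ABMS21}. Sampling neurons is also a classical way to compress noise-free networks \citep{Bar98,BK18}. There the sampling error passes through the later layers, so the size depends polynomially on $1/\epsilon$ and on weight norms accumulated across layers. Other compression results use stability properties of a trained network \citep{AGNZ18}; see also \citet{WWZ26} and \citet{VH26} for recent width-independent results. To our knowledge, no earlier result simulates a noisy network at the information-theoretic rate.

Our proofs borrow several tools. Shifting a distribution by slicing it into intervals is the layered coupling of \citet{Wil00}. Bounding the TV distance between translates by an entropy increment is familiar from random walks \citep{BDKY15}. We also use splitting by minorization \citep{Num78}, the log-determinant potential of online row sampling \citep{CMP16}, and dissociated sets as in inverse Littlewood--Offord theory \citep{TV09}.

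\section{Notations and background}\label{sec:notation}

\paragraph{Notation.} An overline marks a random map. The TV distance between random variables means that between their laws, and $\overset{d}{=}$ denotes equality in law. We write $\Ent$ for Shannon entropy in nats and $\odot$ for the coordinatewise product. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{definition}[Channel and contraction coefficient]
A channel is a pair $P=(P_0,P_1)$ of Borel probability measures on $\R$. On input $a\in\{0,1\}$ it outputs a sample from $P_a$. Its contraction coefficient is
\[
\eta(P)=\frac12\int\frac{(dP_1-dP_0)^2}{dP_1+dP_0}\in[0,1].
\]
The channel $\Flip_\delta$ outputs $a$ with probability $(1+\delta)/2$ and $1-a$ otherwise.
\end{definition}

\begin{remark}
This is the $\chi^2$ contraction coefficient at a uniform input. It is within a factor of two of the strong data processing constant for mutual information \citep{PW17}. We have $\eta(\Flip_\delta)=\delta^2$. Dropout with survival probability $\kappa$ has $\eta=\kappa/(2-\kappa)$. Additive Gaussian noise of scale $\sigma$ has $\eta\le1/(4\sigma^2)$. Poisson spike counts with means $r_0,r_1$ have $\eta\le(\sqrt{r_1}-\sqrt{r_0})^2$.
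\end{remark}

\begin{definition}[Noisy threshold network]\label{def:net}
A noisy threshold network $\rv f$ with $L$ hidden layers maps $y^0=x\in\R^d$ to a random bit by
\[
a^\ell_j=\one\{\langle w^\ell_j,y^{\ell-1}\rangle>b^\ell_j\}\quad(1\le\ell\le L+1),\qquad
y^\ell=\rv{P^\ell}(a^\ell)\quad(1\le\ell\le L).
\]
Here $\rv{P^\ell}$ sends each coordinate $j$ independently through a channel $P^{\ell,j}$. Layer $L+1$ has one neuron, whose bit is the output. The \emph{width} is the largest number of neurons in a hidden layer. The \emph{effective width} is $\max_\ell\sum_j\eta(P^{\ell,j})$.
\end{definition}

The weights and thresholds are arbitrary reals, and the channels may differ from neuron to neuron. A network with \emph{additive noise} is defined in the same way, with $a^\ell_j=\phi(\langle w^\ell_j,y^{\ell-1}\rangle-b^\ell_j)$ for a Borel activation $\phi:\R\to[0,1]$ and $y^\ell_j=a^\ell_j+z^\ell_j$ for independent $z^\ell_j$.

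\section{Masking random hypotheses}\label{sec:masks}

Dropout deletes some neurons and rescales the others. We need a slightly more flexible operation.

\begin{definition}[Mask]
A mask for a layer of $p$ neurons is a tuple $\psi=(\psi_1,\dots,\psi_p)$ of real-valued functions, acting by $\psi(a)=(\psi_j(a_j))_j$. Neuron $j$ is \emph{dropped} if $\psi_j$ is constant and \emph{kept} otherwise. The \emph{size} of $\psi$ is the number of kept neurons.
\end{definition}

On bits, every mask has the form $a\mapsto\alpha+h\odot a$, and its size is the number of nonzero entries of $h$. Given masks $\Psi=(\psi^1,\dots,\psi^L)$, let $f_\Psi$ be the deterministic network with the weights of $\rv f$ and with $y^\ell=\psi^\ell(a^\ell)$. In a threshold network, the offsets $\alpha$ can be moved into the next thresholds and the gains $h$ into the next weights. So $f_\Psi$ is an ordinary noise-free threshold network on the kept neurons.

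\begin{definition}[Prunable network]
A network $\rv f$ is $(k,\epsilon)$-prunable if there is a random tuple $\Psi$ of masks, each of size at most $k$, such that $\TV(\rv f(x),f_\Psi(x))\le\epsilon$ for every $x\in\R^d$.
\end{definition}

The law of $\Psi$ may depend on the network but not on $x$. The next proposition shows that a layer in isolation cannot be pruned to its effective width. The proofs for this section are in Appendix~\ref{app:masks}.

\begin{proposition}\label{prop:alone}
Let $\rv P$ apply $\Flip_\delta$ to each of $p$ bits, where $\delta^2p\ge50$. For every random mask $\psi$ of size at most $\delta p/2$, there is an input $a$ with $\TV(\rv P(a),\psi(a))>1/2$.
\end{proposition}

We avoid this obstacle by drawing the masks from the output backwards. For a set $J$ of neurons in layer $\ell+1$, let $R_J(y)$ be the vector of their activations when layer $\ell$ outputs $y$.

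\begin{lemma}[Composing masks]\label{lem:compose}
Suppose that for every $1\le\ell\le L$ and every set $J$ of neurons in layer $\ell+1$ we have a random mask $\psi^{\ell,J}$ for layer $\ell$ with
\[
\TV\big(R_J(\rv{P^\ell}(a)),\,R_J(\psi^{\ell,J}(a))\big)\le\epsilon\qquad\text{for all }a.
\]
For $\ell=L,\dots,1$, draw $\psi^\ell$ from the law of $\psi^{\ell,J}$, where $J$ is the set of neurons kept by $\psi^{\ell+1}$, or the output neuron if $\ell=L$. Then $\TV(\rv f(x),f_\Psi(x))\le L\epsilon$ for every $x$.
\end{lemma}

The lemma also holds for additive noise, with $\rv{P^\ell}(a)=a+z^\ell$. For $J=\emptyset$ we always take the zero mask.

\section{Replacing noise by sparse masks}\label{sec:tools}

This section shows how to simulate a few linear measurements of a noisy vector while reading few coordinates of the clean vector. The proofs are in Appendix~\ref{app:tools}. We first note that bit flips are universal.

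\begin{lemma}[From any channel to bit flips]\label{lem:channel}
For every channel $P$ there is a random triple $(u,v,\delta)\in\R\times\R\times[0,1]$ with $\E\delta^2\le2\eta(P)$ and the following property. For $a\in\{0,1\}$, if $y\sim\Flip_\delta(a)$ given the triple, then $u+(v-u)y$ has law $P_a$.
\end{lemma}

The next lemma is the core of the paper.

\begin{lemma}[From bit flips to a sparse mask]\label{lem:flip}
Let $q_1,\dots,q_p\in\R^n$ have at most $e^H$ distinct subset sums. Let $\delta_1,\dots,\delta_p\in[0,1/2]$ satisfy $\sum_j\delta_j^2\le B$, where $B>0$, and put
\[
K=6B\ln(2p)+2\sqrt{B(H+2)}.
\]
There are random $\alpha\in\{0,1\}^p$ and $h\in\{0,1,2,\dots\}^p$ such that:
\begin{enumerate}
\item[(i)] for every $a\in\{0,1\}^p$ and independent $y_j\sim\Flip_{\delta_j}(a_j)$,
\[
\sum_jq_j(\alpha_j+h_ja_j)\overset{d}{=}\sum_jq_jy_j;
\]
\item[(ii)] $\E h_j\le\delta_j$ for every $j$;
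\item[(iii)] the number $N$ of nonzero $h_j$ satisfies $\Prob[N\ge t\lceil2K\rceil]\le2^{-t}$ for all integers $t\ge1$.
\end{enumerate}
\end{lemma}

The proof visits the coordinates in order and tracks the law $\mu$ of the noise accumulated so far. Changing $a_j$ from $0$ to $1$ shifts a $\delta_j$ fraction of $\mu$ by $q_j$. A long interval can be shifted by one step by moving only its first point to its far end. So it suffices to make a long jump with probability $\delta_j\theta_j$, where $\theta_j$ is the TV distance between $\mu$ and its shift. On the other hand, adding the $j$th noise bit raises the entropy of $\mu$ by at least a constant times $\theta_j^2$. The entropy never exceeds $H$, and each jump costs only $O(\ln p)$ of it. This bounds $\sum_j\theta_j^2$, and the Cauchy--Schwarz inequality bounds the number of jumps.

For Gaussian noise we can keep the accumulated noise Gaussian. This removes the logarithms and the condition on subset sums, and it allows real-valued signals.

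\begin{lemma}[From Gaussian noise to a sparse mask]\label{lem:gauss}
Let $W\in\R^{n\times p}$, let $z_j\sim\cN(0,\sigma_j^2)$ be independent with $\sigma_j>0$, and suppose $\sum_j\min\{1,\sigma_j^{-2}\}\le\rho$. There is a random mask $\psi$ of nondecreasing functions such that
\[
W\psi(a)\overset{d}{=}W(a+z)\qquad\text{for all }a\in[0,1]^p,
\]
and whose size $N$ satisfies $\E e^{N/2}\le e^{7\rho+n/4}$.
\end{lemma}

\section{Sparse masks for a single layer}\label{sec:single}

Lemma~\ref{lem:flip} is useful only if there are few subset sums, and generic weights have $2^p$ of them. The following lemma rounds the weights at a scale where noisy bits are guaranteed to be anticoncentrated.

\begin{lemma}[Rounding arbitrary weights]\label{lem:round}
For $w\in\R^p$ and integers $r,M\ge1$ there are $\widetilde w\in\R^p$ and $s\ge0$ such that:
\begin{enumerate}
\item[(i)] $\|w-\widetilde w\|_\infty\le s/M$;
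\item[(ii)] the entries of $\widetilde w$ have at most $M(2p+1)^r$ distinct subset sums;
\item[(iii)] if $s>0$, then some $r$ entries of $w$ have all their $2^r$ subset sums at least $s$ apart.
\end{enumerate}
\end{lemma}

Together, Lemmas~\ref{lem:channel}, \ref{lem:flip} and~\ref{lem:round} give the result for one layer. The proofs are in Appendix~\ref{app:single}.

\begin{theorem}[A sparse mask for one layer with arbitrary noise]\label{thm:single}
Let $\rv P$ consist of $p$ channels whose contraction coefficients sum to at most $\rho$. Let $R:\R^p\to\{0,1\}^n$ consist of $n\ge1$ threshold neurons. Let $\epsilon\in(0,1/2]$, $\lambda\ge\ln(2np/\epsilon)$ and $B=\rho+\lambda$. There is a random mask $\psi$ of size at most $C\lambda^2(B+\sqrt{Bn})$ such that
\[
\TV\big(R(\rv P(a)),R(\psi(a))\big)\le\epsilon\qquad\text{for all }a\in\{0,1\}^p.
\]
\end{theorem}

\section{Sparse masks for deeper networks}\label{sec:deep}

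We now state the main results. Their proofs are in Appendix~\ref{app:deep}.

\begin{theorem}[Any noise acts as dropout]\label{thm:main}
Let $\rv f$ be a noisy threshold network with $L$ hidden layers, width at most $p$ and effective width at most $\rho$. For every $\epsilon\in(0,1/2]$, the network is $(k,\epsilon)$-prunable with
\[
k=C(\rho+\lambda)\lambda^4,\qquad\lambda=\ln(2pL/\epsilon).
\]
\end{theorem}

\begin{theorem}[Exact pruning under Gaussian noise]\label{thm:gauss}
Let $\rv f$ be a network of any width, with any activation $\phi:\R\to[0,1]$ and additive noise $z^\ell_j\sim\cN(0,\sigma_{\ell j}^2)$. Suppose $\sum_j\min\{1,\sigma_{\ell j}^{-2}\}\le\rho$ in every hidden layer. There is a random tuple $\Psi$ of masks of nondecreasing functions such that
\[
f_\Psi(x)\overset{d}{=}\rv f(x)\qquad\text{for every }x\in\R^d.
\]
The size $N_\ell$ of the $\ell$th mask satisfies $\E N_\ell\le28\rho+1$, and $\Prob[N_\ell>28\rho+1+2t]\le e^{-t}$ for all $t>0$.
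\end{theorem}

In Theorem~\ref{thm:gauss}, a kept neuron has activation $\psi^\ell_j\circ\phi$. For sigmoid networks, including those of \citet{FA22}, one can also obtain plain threshold neurons. In the next statement, $\phi(t)=1/(1+e^{-t})$, and the output is a bit that equals $1$ with probability $a^{L+1}_1$. This does not change the expected output.

\begin{corollary}[Sigmoid networks]\label{cor:sigmoid}
Let $\rv f$ be a sigmoid network of width at most $p$ with additive noise, and let $\epsilon\in(0,1/2]$. In each case below, there is a random noise-free threshold network $g$ with $L$ hidden layers of width at most $k$ such that $\TV(\rv f(x),g(x))\le\epsilon$ for every $x$.
\begin{enumerate}
\item[(i)] The noise is $\cN(0,\sigma^2)$, and $k=28p/\sigma^2+1+2\ln(2L/\epsilon)$.
\item[(ii)] The noise has an absolutely continuous density $\zeta$ with $|\zeta'|\le\zeta/\sigma$ for some $\sigma\ge2$, and $k$ is as in Theorem~\ref{thm:main} with $\rho=2p/\sigma^2$.
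\end{enumerate}
\end{corollary}

Case (ii) includes Laplace, logistic and Cauchy noise of scale $\sigma$.

\subsection{Analyzing the bounds on the width}

The bounds are close to optimal, even if the simulating networks need not be subnetworks and may have any depth.

\begin{proposition}\label{prop:lower}
Let $\delta\in(0,1]$ and $\rho=\delta^2p\ge C$. Let every channel be $\Flip_\delta$, or let every channel add Gaussian noise of scale $1/\delta$. There is a noisy threshold network $\rv f$ on $\R$, of width at most $p$ and depth $O(\ln\rho)$, with the following property. Any random noise-free threshold network $g$ with $\TV(\rv f(x),g(x))\le1/8$ for all $x$ has at least $c\rho/\ln\rho$ first-layer neurons in expectation.
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Approach & Noise & Neurons kept per layer & TV error\\
\hline
Coupling each neuron separately & bit flips & $\delta p=\sqrt{\rho p}$ on average & $0$\\
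Theorem~\ref{thm:main} & arbitrary & $\rho\cdot\mathrm{polylog}(pL/\epsilon)$ & $\epsilon$\\
Theorem~\ref{thm:gauss} & Gaussian & $28\rho+1$ on average & $0$\\
Proposition~\ref{prop:lower} & bit flips, Gaussian & at least $c\rho/\ln\rho$ & $1/8$\\
\hline
\end{tabular}
\caption{Simulating a noisy network of width $p$ by noise-free networks, for $\rho\ge C$.}
\end{table}

\section{Consequences for redundancy and capacity}\label{sec:cons}

Majority voting over about $1/\delta^2$ copies of a neuron restores a bit sent through $\Flip_\delta$ with constant confidence. One might hope that some functions admit a cheaper way of spreading the computation over unreliable neurons. Up to logarithms, no function avoids this factor. For $F:\mathcal X\to\{0,1\}$ with $\mathcal X\subseteq\R^d$, let $k_L(F)$ be the least width at which a random noise-free threshold network with $L$ hidden layers computes $F$ with error at most $1/3$ on every input.

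\begin{corollary}[Redundancy is necessary for every function]\label{cor:red}
Suppose that a noisy threshold network with $L$ hidden layers and width $p$ computes $F$ with error at most $1/4$ on every input, and that its channels have contraction coefficients at most $\eta$. Then, with $\lambda=\ln(24pL)$,
\[
\eta\,p\ \ge\ \frac{c\,k_L(F)}{\lambda^4}-\lambda .
\]
\end{corollary}

Capacity bounds transfer in the same way, because taking mixtures does not increase Rademacher complexity.

\begin{corollary}[Capacity under arbitrary noise]\label{cor:cap}
Let $\cH$ consist of the functions $x\mapsto\E\rv f(x)$, where $\rv f$ ranges over all noisy threshold networks on $\R^d$ with $L$ hidden layers, width at most $p$ and effective width at most $\rho$. For $m\ge2$, any points $x_1,\dots,x_m$ and independent uniform signs $\xi_i$,
\[
\E\sup_{h\in\cH}\frac1m\sum_{i=1}^m\xi_ih(x_i)\le C\sqrt{\frac{(dk+Lk^2)\ln m}{m}},
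\]
where $k$ is as in Theorem~\ref{thm:main} with $\epsilon=1/m$. The same holds for the sigmoid classes of Corollary~\ref{cor:sigmoid}, with the values of $k$ given there.
\end{corollary}

The supremum includes the channels, so the noise may be chosen after seeing the data. If all channels have coefficient $\eta\ge1/p$, the parameter count $dp+Lp^2$ is replaced by $\eta dp+\eta^2Lp^2$, up to logarithms. Both corollaries are proved in Appendix~\ref{app:cons}.

\paragraph{Limitations and Future Work.}
Our results give no reduction when the effective width is comparable to the width, as happens with very small noise. Unlike standard dropout, our masks are correlated across neurons and depend on the weights, and we do not know how to sample those of Theorem~\ref{thm:main} efficiently. We also do not know whether its logarithms can be removed, as they can for Gaussian noise. Skip connections and unbounded activations such as ReLU are not covered.

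\appendix

\section{Proofs for Section~\ref{sec:masks}}\label{app:masks}

\subsection{Proof of Proposition~\ref{prop:alone}}
Draw $a$ uniformly, and count the coordinates in which the output equals $a$. For $\rv P(a)$, the count is a sum of $p$ independent indicators with mean $p/2+\delta p/2$. For $\psi(a)$, given $\psi$, it is also such a sum. A dropped coordinate agrees with probability at most $1/2$, so the mean is at most $p/2+\delta p/4$.

By Hoeffding's inequality, comparing the count with $p/2+3\delta p/8$ identifies each case with error at most $e^{-\delta^2p/32}<1/4$. Hence the TV distance, averaged over $a$, exceeds $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:compose}}
Let $\rv f_\ell$ use the original noise in layers $1,\dots,\ell$ and the masks in layers $\ell+1,\dots,L$. Thus $\rv f_L=\rv f$ and $\rv f_0=f_\Psi$.

Fix $x$, and condition on $\psi^{\ell+1},\dots,\psi^L$ and on $a^\ell$. In both $\rv f_\ell$ and $\rv f_{\ell-1}$, the vector $a^\ell$ is computed from the noise of the earlier layers, so it is independent of all the masks. The dropped neurons of layer $\ell+1$ output constants. Therefore the outputs of $\rv f_\ell$ and $\rv f_{\ell-1}$ are one fixed function applied to $R_J(\rv{P^\ell}(a^\ell))$ and to $R_J(\psi^\ell(a^\ell))$, respectively.

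By the data processing inequality and averaging, $\TV(\rv f_\ell(x),\rv f_{\ell-1}(x))\le\epsilon$. Summing over $\ell$ proves the lemma. \qed

\section{Proofs of lemmas in Section~\ref{sec:tools}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:channel}}
Let $Q=(P_0+P_1)/2$ and write $dP_a=(1+(2a-1)\beta)\,dQ$. Then $|\beta|\le1$, $\int\beta\,dQ=0$ and $\eta(P)=\int\beta^2dQ$. Let $\beta_+,\beta_-\ge0$ be the positive and negative parts of $\beta$, and put $\gamma=\int\beta_+dQ=\int\beta_-dQ$. If $\gamma=0$, take $u=v\sim Q$ and $\delta=0$.

Otherwise, on pairs with $\beta(u)<0<\beta(v)$, define
\[
\delta(u,v)=\max\{\beta_-(u),\beta_+(v)\},\qquad
\Lambda(du,dv)=\frac{2\beta_-(u)\beta_+(v)}{\gamma\,\delta(u,v)}\,Q(du)\,Q(dv).
\]
On input $a$, such a triple puts mass $\frac12(1+(2a-1)\delta)$ on $v$ and mass $\frac12(1-(2a-1)\delta)$ on $u$. Integrating against $\Lambda$ gives the measure
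\[
Q'+(2a-1)(\beta_+-\beta_-)Q,
\]
where $Q'$ is half the sum of the two marginals of $\Lambda$.

Since $\delta\ge\beta_+(v)$, half the $v$-marginal is at most $Q$ restricted to $\{\beta>0\}$. Likewise, half the $u$-marginal is at most $Q$ restricted to $\{\beta<0\}$. So $Q'\le Q$. Complete $\Lambda$ to a probability measure by adding triples $(u,u,0)$ with $u$ distributed according to $Q-Q'$. The output law is then $Q+(2a-1)\beta Q=P_a$. Finally,
\[
\E\delta^2\le\frac2\gamma\iint\beta_-(u)\beta_+(v)\big(\beta_-(u)+\beta_+(v)\big)\,Q(du)\,Q(dv)=2\int\beta^2dQ. \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:flip}}
\paragraph{Construction.} Draw $\alpha_j\sim\Flip_{\delta_j}(0)$ independently, and let $X_j=\sum_{i\le j}q_i\alpha_i$, with $X_0=0$. We generate $h_j$ from $X_j$, the history $h_{<j}=(h_1,\dots,h_{j-1})$ and fresh randomness.

Fix $j$ and a history $h_{<j}$. Let $\mu$ be the conditional law of $X_{j-1}$, which has finite support. Let $\tau$ denote translation of measures by $q_j$, and put $\theta_j=\TV(\mu,\tau\mu)$. Define
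\[
\mu_0=\frac{1+\delta_j}2\,\mu+\frac{1-\delta_j}2\,\tau\mu,\qquad
\mu_1=\mu_0+\delta_j(\tau\mu-\mu).
\]
For $b\in\{0,1\}$, the measure $\mu_b$ is the conditional law of $X_{j-1}+q_jy$ for a fresh $y\sim\Flip_{\delta_j}(b)$. In particular, $X_j$ has conditional law $\mu_0$.

If $q_j=0$, then $\theta_j=0$ and we set $h_j=0$. Otherwise, for each level $u>0$, split the finite set $\{x:\mu(x)>u\}$ into maximal runs $x,x+q_j,\dots,x+(s-1)q_j$. Let $\nu_s(x)$ be the Lebesgue measure of the set of levels at which a run of length $s$ starts at $x$. Then
\begin{equation}\label{eq:runs}
\mu=\sum_{s\ge1}\sum_{i=0}^{s-1}\tau^i\nu_s,\qquad
\sum_{s\ge1}\nu_s(x)=\big(\mu(x)-\mu(x-q_j)\big)_+.
\end{equation}
Given $X_j=x$, set $h_j=s$ with probability $\delta_j\nu_s(x)/\mu_0(x)$ for each $s\ge1$, and set $h_j=0$ otherwise. This is valid because $\delta_j\sum_s\nu_s\le\delta_j\mu\le\mu_0$. Taking total masses in \eqref{eq:runs} gives
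\begin{equation}\label{eq:rate}
\E[h_j\mid h_{<j}]\le\delta_j,\qquad\Prob[h_j\ne0\mid h_{<j}]=\delta_j\theta_j.
\end{equation}
This proves (ii).

\paragraph{Proof of (i).} The first identity in \eqref{eq:runs} telescopes to $\tau\mu-\mu=\sum_s(\tau^s\nu_s-\nu_s)$. Hence, given $h_{<j}$, the law of $X_j+h_jq_j$ is
\[
\mu_0+\delta_j\sum_s(\tau^s\nu_s-\nu_s)=\mu_1 .
\]
So for either value of $a_j$, the variables $X_j+h_ja_jq_j$ and $X_{j-1}+q_jy_j$ have the same law given $h_{<j}$, where $y_j$ is independent of the construction. The sum $\sum_{i<j}h_ia_iq_i$ is a function of $h_{<j}$. Therefore
\[
X_j+\sum_{i\le j}h_ia_iq_i\ \overset{d}{=}\ \Big(X_{j-1}+\sum_{i<j}h_ia_iq_i\Big)+q_jy_j ,
\]
and (i) follows by induction on $j$.

\paragraph{Proof of (iii).} Let $\kappa=(1+\delta_j)/2\in[1/2,3/4]$. Translation preserves entropy, so Pinsker's inequality gives
\begin{equation}\label{eq:gain}
\Ent(\mu_0)-\Ent(\mu)=\kappa\,\mathrm{KL}(\mu\|\mu_0)+(1-\kappa)\,\mathrm{KL}(\tau\mu\|\mu_0)
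\ge2\kappa(1-\kappa)\theta_j^2\ge\tfrac38\theta_j^2 .
\end{equation}
To bound the entropy of $h_j$, consider the probability distribution $\omega(0)=1-\frac1{2p}$ and $\omega(s)=(2p)^{-2}(1-\frac1{2p})^{s-1}$ for $s\ge1$. It satisfies
\[
\ln(1/\omega(s))\le2\ln(2p)\one\{s\ne0\}+(1+s)/p .
\]
Entropy is at most cross-entropy, so by (ii),
\begin{equation}\label{eq:loss}
\Ent(h_j\mid h_{<j})\le2\ln(2p)\,\Prob[h_j\ne0]+2/p .
\end{equation}
Put $S_j=\Ent(X_j\mid h_{\le j})$. By the chain rule and \eqref{eq:gain},
\[
S_j\ge\Ent(X_j\mid h_{<j})-\Ent(h_j\mid h_{<j})\ge S_{j-1}+\tfrac38\E\theta_j^2-\Ent(h_j\mid h_{<j}).
\]
Sum over $j$ and use $S_0\ge0$, $S_p\le H$ and \eqref{eq:loss}. This gives
\[
\tfrac38\sum_j\E\theta_j^2\le H+2+2\ln(2p)\,\E N .
\]
By \eqref{eq:rate} and the Cauchy--Schwarz inequality,
\[
(\E N)^2=\Big(\sum_j\delta_j\E\theta_j\Big)^2\le B\sum_j\E\theta_j^2\le\tfrac83B\big(H+2+2\ln(2p)\,\E N\big).
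\]
Hence $\E N\le\frac{16}3B\ln(2p)+\sqrt{\frac83B(H+2)}\le K$.

The same computation applies to steps $i+1,\dots,p$ conditionally on any history $h_{\le i}$. Indeed, the initial entropy is still nonnegative, and $X_p$ still takes at most $e^H$ values. So after any history, the expected number of further nonzero entries is at most $K$. By Markov's inequality, there are $\lceil2K\rceil$ or more of them with conditional probability at most $1/2$. Applying this at the start and after every $\lceil2K\rceil$ nonzero entries proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
Let $q_j$ be $\sigma_j$ times the $j$th column of $W$. Then $W(a+z)=\sum_jq_j(a_j/\sigma_j+g_j)$ with independent standard Gaussians $g_j$. We drop the neurons with $q_j=0$. By restricting to the span of the others, which can only decrease $n$, we may assume that $\Sigma_0=\frac12\sum_jq_jq_j^\top$ is invertible.

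\paragraph{Construction.} We construct random nondecreasing functions $\chi_j$ and positive definite matrices $\Sigma_j$, without reference to $a$, such that for every $a\in[0,1]^p$,
\begin{equation}\label{eq:inv}
W(a+z)\overset{d}{=}\sum_{i\le j}q_i\chi_i(a_i)+\Sigma_j^{1/2}G+\sum_{i>j}q_i\Big(\frac{a_i}{\sigma_i}+\frac{g_i}{\sqrt2}\Big).
\end{equation}
Here $G\sim\cN(0,I_n)$ and the $g_i$ are independent of each other and of the construction. For $j=0$ this holds by the choice of $\Sigma_0$.

At step $j$, put
\[
x_j=q_j^\top\Sigma_{j-1}^{-1}q_j,\qquad
\Sigma'=\Sigma_{j-1}-\frac{q_jq_j^\top}{2x_j},\qquad
V=\frac1{2x_j}+\frac12,\qquad v=V-\frac1{32}.
\]
Then $\Sigma'\succeq\Sigma_{j-1}/2$ and $\det\Sigma'=\frac12\det\Sigma_{j-1}$. Given the past, $\Sigma_{j-1}^{1/2}G+q_j(a_j/\sigma_j+g_j/\sqrt2)$ has the law of $(\Sigma')^{1/2}G+q_jY$, where $Y\sim\cN(a_j/\sigma_j,V)$ is independent of $G$.

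Completing the square shows that the density of $\cN(t,V)$ is everywhere at least
\[
\sqrt{v/V}\,\exp\Big(-\frac{(t-t')^2}{2(V-v)}\Big)
\]
times the density of $\cN(t',v)$. Take $t=b/\sigma_j$ with $b\in[0,1]$, and $t'=1/(2\sigma_j)$. We obtain probability measures $\nu_b$ with
\[
\cN(b/\sigma_j,V)=(1-\pi_j)\,\cN\big(1/(2\sigma_j),v\big)+\pi_j\nu_b,
\qquad1-\pi_j=\sqrt{v/V}\,e^{-4/\sigma_j^2}.
\]
Now toss a coin.
\begin{itemize}
\item With probability $1-\pi_j$, \emph{drop} the neuron. Set $\chi_j\equiv1/(2\sigma_j)$ and $\Sigma_j=\Sigma'+vq_jq_j^\top=\Sigma_{j-1}+\frac{15}{32}q_jq_j^\top$.
\item With probability $\pi_j$, \emph{keep} it. Set $\Sigma_j=\Sigma'$, draw $U$ uniformly from $(0,1)$, and let $\chi_j(b)$ be the $U$-quantile of $\nu_b$.
\end{itemize}
This preserves \eqref{eq:inv}. The distribution function of $\nu_b$ is nonincreasing in $b$ at every point, so $\chi_j$ is nondecreasing.

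After step $p$, draw $G$ and write $\Sigma_p^{1/2}G=\sum_jq_j\alpha_j$, which is possible because the $q_j$ span. The mask $\psi_j=\sigma_j(\chi_j+\alpha_j)$ then has the required law.

\paragraph{Size.} Let $N$ be the number of keep steps. A keep step halves the determinant. A drop step raises its logarithm by
\[
\ln\Big(1+\frac{15}{32}x_j\Big)\ge\ln\Big(1+\frac{x_j}3\Big)\ge\frac{x_j}{3(1+x_j)}.
\]
Also $\Sigma_p\preceq2\Sigma_0$, so $\ln\det\Sigma_p-\ln\det\Sigma_0\le n\ln2$. Thus, on every sample path,
\[
\sum_j\frac{x_j}{1+x_j}\le3(n+N)\ln2+N\le2.1n+3.1N .
\]
Moreover,
\[
\pi_j\le\frac1{32V}+\min\{1,4\sigma_j^{-2}\}\le\frac{x_j}{16(1+x_j)}+4\min\{1,\sigma_j^{-2}\}.
\]
It follows that $(e-1)\sum_j\pi_j\le7\rho+n/4+N/2$.

Each $\pi_j$ is determined before the $j$th toss, and $1+(e-1)\pi_j\le e^{(e-1)\pi_j}$. Conditioning on the steps one at a time therefore gives $\E\exp(N-(e-1)\sum_j\pi_j)\le1$. Combining the last two bounds yields $\E e^{N/2}\le e^{7\rho+n/4}$. \qed

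\section{Proofs for Section~\ref{sec:single}}\label{app:single}

\subsection{Proof of Lemma~\ref{lem:round}}
For a set $J$ of indices, let $\mathrm{gap}(J)$ be the minimum of $|\sum_{j\in J}e_jw_j|$ over nonzero $e\in\{-1,0,1\}^J$, with $\mathrm{gap}(\emptyset)=\infty$. Let $s$ be the largest gap of a set of size $r$, or $s=0$ if $p<r$. This gives (iii).

Let $J$ be maximal under inclusion among sets with $\mathrm{gap}(J)>s$. Passing to a subset cannot decrease the gap, so $|J|<r$. For $i\notin J$ we have $\mathrm{gap}(J\cup\{i\})\le s$, and a witnessing combination must involve $i$. Thus
\[
w_i=\sum_{j\in J}e_{ij}w_j+\xi_i,\qquad e_{ij}\in\{-1,0,1\},\quad|\xi_i|\le s.
\]
For $i\in J$ this holds trivially with $\xi_i=0$.

Define $\widetilde w_i$ by rounding $\xi_i$ towards zero to a multiple of $s/M$; if $s=0$, then $\widetilde w=w$. This gives (i). Every subset sum of $\widetilde w$ has the form $\sum_{j\in J}n_jw_j+n_0s/M$ with integers $|n_j|\le p$ and $|n_0|\le pM$. There are at most $(2p+1)^{r-1}(2pM+1)$ such sums, which gives (ii). \qed

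\subsection{Proof of Theorem~\ref{thm:single}}
Put $\epsilon'=\epsilon/4$ and $B'=4\rho+\ln(1/\epsilon')\le4B$.

\paragraph{Reduction to bit flips.} Draw independent triples $(u_j,v_j,\delta_j)$ from Lemma~\ref{lem:channel}. Since $\delta_j^2\in[0,1]$, we have $\E\exp(\sum_j\delta_j^2)\le e^{2(e-1)\rho}$. So $\sum_j\delta_j^2\le B'$ except with probability $\epsilon'$. In the exceptional case we return the zero mask.

Otherwise, fix the triples. The neurons of $R$ are now threshold functions of independent bits $y_j\sim\Flip_{\delta_j}(a_j)$. It suffices to construct a mask for these bits, and then compose its coordinates with the maps $t\mapsto u_j+(v_j-u_j)t$. The construction below is finite, and it is measurable in the triples once ties are broken lexicographically.

At most $4B'$ indices have $\delta_j>1/2$. For each of them, independently, let $\psi_j$ be the identity with probability $\delta_j$ and a uniformly random constant bit otherwise. This reproduces the law of $y_j$ exactly. From now on, all vectors are restricted to the remaining indices.

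\paragraph{The mask.} Let $w_i$ be the weight vector of the $i$th neuron on the remaining bits. Apply Lemma~\ref{lem:round} to each $w_i$ with
\[
r=\lceil4\ln(n/\epsilon')\rceil,\qquad M=\lceil5p/\epsilon'\rceil,
\]
obtaining $\widetilde w_i$ and $s_i$. The vectors $q_j=(\widetilde w_{ij})_{i\le n}$ have at most $e^H$ subset sums, where
\[
H=n\big(r\ln(2p+1)+\ln M\big)\le Cn\lambda^2 .
\]
Take $(\alpha,h)$ from Lemma~\ref{lem:flip} with parameters $B'$ and $H$, and use the mask $a\mapsto\alpha+h\odot a$.

\paragraph{Accuracy.} Fix $a$. Couple the bits with $\delta_j>1/2$ to their masked versions so that they coincide, and condition on their values. This only shifts the thresholds of the neurons; call the shifted thresholds $b_i$.

Write $y'=\alpha+h\odot a$. By Lemma~\ref{lem:flip}(i), we can couple $y$ and $(\alpha,h)$ so that $\langle\widetilde w_i,y\rangle=\langle\widetilde w_i,y'\rangle$ for all $i$. By part (ii) and Markov's inequality, $\sum_jh_j\le p/\epsilon'$ except with probability $\epsilon'$. When this holds, $\|y-y'\|_1\le2p/\epsilon'$, and so
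\[
|\langle w_i,y-y'\rangle|=|\langle w_i-\widetilde w_i,y-y'\rangle|\le\frac{s_i}M\cdot\frac{2p}{\epsilon'}\le\frac25s_i .
\]
Neuron $i$ can then distinguish $y$ from $y'$ only if $s_i>0$ and $|\langle w_i,y\rangle-b_i|\le\frac25s_i$.

To bound the probability of this last event, fix all bits of $y$ except the $r$ given by Lemma~\ref{lem:round}(iii). At most one pattern of those $r$ bits places $\langle w_i,y\rangle$ in a given interval of length $\frac45s_i$. Since $\delta_j\le1/2$, this pattern has probability at most $(3/4)^r\le\epsilon'/n$. A union bound over $i$ adds $\epsilon'$ to the error.

\paragraph{Size.} Let $t=\lceil\log_2(1/\epsilon')\rceil$. By Lemma~\ref{lem:flip}(iii), except with probability $\epsilon'$, the size of the mask is at most
\[
4B'+t\big\lceil12B'\ln(2p)+4\sqrt{B'(H+2)}\big\rceil\le C\lambda^2(B+\sqrt{Bn}).
\]
If it is larger, we return the zero mask. The total error is at most $4\epsilon'=\epsilon$. \qed

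\section{Proofs for Section~\ref{sec:deep}}\label{app:deep}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $B=\rho+\lambda$. For a set $J$ of $n\le p$ neurons in layer $\ell+1$, apply Theorem~\ref{thm:single} with error $\epsilon/L$ and with $2\lambda$ in place of $\lambda$. This gives a mask $\psi^{\ell,J}$ of size at most $C_1\lambda^2(B+\sqrt{Bn})$, for a universal $C_1\ge1$. Draw the masks as in Lemma~\ref{lem:compose}, so that the total error is at most $\epsilon$.

Put $k=4C_1^2\lambda^4B$. If $n\le k$, then
\[
C_1\lambda^2(B+\sqrt{Bn})\le k/2+k/2=k.
\]
The output layer has $1\le k$ neuron. By backward induction, every mask has size at most $k$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
For a set $J$ of neurons in layer $\ell+1$, apply Lemma~\ref{lem:gauss} to the matrix of their incoming weights. Lemma~\ref{lem:compose} with $\epsilon=0$ gives the equality in law.

Put $u_\ell=\ln\E e^{N_\ell/2}$, with $N_{L+1}=1$. By Lemma~\ref{lem:gauss} and Jensen's inequality,
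\[
u_\ell\le7\rho+\ln\E e^{N_{\ell+1}/4}\le7\rho+u_{\ell+1}/2 .
\]
Since $u_{L+1}=1/2$, induction gives $u_\ell\le14\rho+1/2$. The bound on the mean follows from Jensen's inequality, and the tail bound from Markov's inequality. \qed

\subsection{Proof of Corollary~\ref{cor:sigmoid}}
For $U$ uniform on $(0,1)$, the bit $\one\{\phi(t)>U\}=\one\{t>\phi^{-1}(U)\}$ equals $1$ with probability $\phi(t)$. So the output neuron is a threshold neuron with a random threshold.

(i) In each hidden neuron, replace $\phi$ by
\[
\frac1G\sum_{i=1}^G\one\{\phi>(i-\tfrac12)/G\},
\]
which changes it by at most $1/(2G)$. Two Gaussians with covariance $\sigma^2I$ and means at distance $D$ have TV distance at most $D/(2\sigma)$. Replacing the layers one at a time therefore changes the output law by at most $L\sqrt p/(4G\sigma)$. Choose $G$ so that this is at most $\epsilon/2$.

Each modified neuron, with its noise, has the law of the average of $G$ threshold neurons with independent $\cN(0,G\sigma^2)$ noise. In the resulting threshold network, the inverse variances in a layer sum to at most $p/\sigma^2$. Apply Theorem~\ref{thm:gauss} with $t=\ln(2L/\epsilon)$, and return the zero network if some mask has size greater than $k$. This happens with probability at most $\epsilon/2$.

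(ii) Give each hidden neuron an independent uniform $U$. Replace it by the threshold neuron $\one\{\phi>U\}$, followed by the channel whose densities are $\zeta$ on input $0$ and $\zeta-\zeta'(\cdot-U)$ on input $1$. The assumption implies
\[
|\zeta'(s-U)|\le\sigma^{-1}e^{1/\sigma}\zeta(s)\le\zeta(s).
\]
Since also $\int\zeta'=0$, the second function is a density. The channel has $\eta\le e^{2/\sigma}/(2\sigma^2)\le2/\sigma^2$.

If the sigmoid takes the value $a$, the output density averaged over $U$ is
\[
\zeta-\int_0^a\zeta'(\cdot-u)\,du=\zeta(\cdot-a).
\]
So $\rv f$ is exactly a mixture of noisy threshold networks of effective width at most $2p/\sigma^2$. Apply Theorem~\ref{thm:main} to each of them. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
Choose a power of two $k\ge\max\{2,c\rho/\ln\rho\}$ such that $kr\le p$, where $r=\lceil32\delta^{-2}\ln(64k)\rceil$. Consider the circuit that computes $\one\{x>j\}$ for $j=1,\dots,k$ and then takes the parity of these bits along a binary tree. Each XOR uses two layers:
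\[
s_1\oplus s_2=\one\big\{\one\{s_1+s_2>\tfrac12\}-\one\{s_1+s_2>\tfrac32\}>\tfrac12\big\}.
\]
There are at most $k$ gates per layer and at most $4k$ in total. Every gate after the first layer tolerates errors smaller than $1/4$ in both inputs.

Replace each hidden gate by $r$ noisy copies. Let the next layer read their average, transformed affinely to be an unbiased estimate of the bit. By Hoeffding's inequality or the Gaussian tail bound, each estimate errs by $1/4$ or more with probability at most $2e^{-r\delta^2/32}\le1/(32k)$. So on input $i+\frac12$, for $i=0,\dots,k$, the network outputs the parity of $i$ with probability at least $7/8$.

The network $g$ is then correct on each of these inputs with probability at least $3/4$. Hence its outputs on two consecutive inputs differ with probability at least $1/2$, and it changes value at least $k/2$ times in expectation. A noise-free threshold network on $\R$ with $N$ first-layer neurons changes value at most $N$ times. Therefore $\E N\ge k/2$. \qed

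\section{Proofs of corollaries in Section~\ref{sec:cons}}\label{app:cons}

\subsection{Proof of Corollary~\ref{cor:red}}
Apply Theorem~\ref{thm:main} with $\rho=\eta p$ and $\epsilon=1/12$. The random network $f_\Psi$ computes $F$ with error at most $1/3$. Hence $k_L(F)\le C(\eta p+\lambda)\lambda^4$. \qed

\subsection{Proof of Corollary~\ref{cor:cap}}
Let $\mathcal G$ be the class of noise-free threshold networks with $L$ hidden layers of width $\lfloor k\rfloor$. By Theorem~\ref{thm:main} or Corollary~\ref{cor:sigmoid}, every $h\in\cH$ is uniformly within $1/m$ of an average of members of $\mathcal G$. So the Rademacher complexity of $\cH$ exceeds that of $\mathcal G$ by at most $1/m$.

By Sauer's lemma, a threshold neuron with $s$ inputs realizes at most $(m+1)^{s+1}$ patterns on $m$ points. Counting layer by layer, as in \citet{BH89}, the class $\mathcal G$ realizes at most $(m+1)^D$ patterns, where $D=k(d+1)+Lk(k+1)$. By Massart's finite class lemma, its Rademacher complexity is at most $\sqrt{2D\ln(m+1)/m}$. \qed

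\end{document}
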